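# Subdifferential calculus and Fenchel duality in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, a subdifferential calculus for nonconvex functions is developed on arbitrary Hadamard spaces. The dual space of Ahmadi Kakavandi and Amini is not closed under addition. We show that nevertheless, at a local minimum of a finite sum of lower semicontinuous functions, all but one of them Lipschitz, approximate subgradients of the summands can be chosen as the sides of a closed polygon, so that they cancel exactly. This leads to a limiting subdifferential, with values in the pointwise closure of the dual space, which is that of Mordukhovich on Hilbert spaces. For locally Lipschitz data we prove a sum rule, a chain rule, a mean value theorem and, on separable spaces, a Leibniz rule for integrals. Away from minimizers the sum and Leibniz rules are inequalities, and equality in the sum rule fails on a tripod. Finally, Fenchel duality without a gap is established for finitely many lower semicontinuous convex functions, under a coercivity or a stability assumption.

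**Keywords:** Hadamard space, limiting subdifferential, sum rule, chain rule, mean value theorem, Fenchel duality.

**MSC(2020):** Primary: 49J52; Secondary: 53C23, 49N15, 90C48.

## 1. Introduction

Nonsmooth analysis owes its applications to its calculus. Optimality conditions and sensitivity estimates are obtained by passing from subgradients of a compound function to subgradients of its parts. The basic tools are the sum rule, the chain rule and the mean value theorem. They are well understood in Banach spaces [7, 11, 12, 16, 21] and on smooth manifolds [2, 18].

Many spaces on which one wishes to optimize, such as trees, spaces of phylogenetic trees and Euclidean buildings, are not linear even infinitesimally. They are, however, Hadamard spaces [3, 8]. Using the quasi-inner product of Berg and Nikolaev [5], Ahmadi Kakavandi and Amini [1] attached to each Hadamard space $X$ a dual space $X^*$ and a subdifferential. Movahedi, Behmardi and Soleimani-damaneh [23] proved a density theorem for this subdifferential. They then asked how much of the theories of Mordukhovich and Clarke survives in Hadamard spaces. They singled out the chain rule and the mean value theorem, and identified addition in $X^*$ as the obstacle.

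Other approaches change the dual space [10, 22] or use tangent cones [9, 13]. The closest result known to us is due to Lewis, López-Acedo and Nicolae [19], who also point out the lack of a calculus for the dual of [1]. It is a necessary condition for minimizing the sum of two convex functions on a locally compact CAT($\kappa$) space with extendable geodesics. Pischke [24] interchanges the subdifferential and the integral for convex integrands, when all tangent cones are Hilbert spaces. Conjugate functions have been built from tangent vectors [6], Busemann functions [15] and metric functionals [14].

In this paper, the problem of [23] is answered on arbitrary Hadamard spaces. The idea is that a subgradient can be slid along its geodesic without changing its first-order meaning, and that the subgradients of the summands at a minimum can be slid until they form a closed polygon. Consecutive sides of a polygon can be added inside $X^*$. We obtain:

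- a fuzzy sum rule in $X^*$ for any finite number of lower semicontinuous functions, under the usual uniformity condition (Theorem 3.4);
- a sum rule for a limiting subdifferential, when all summands but one are Lipschitz, or under the basic qualification condition if $X$ is locally compact and geodesically complete (Theorem 3.9);
- a chain rule for Lipschitz data, and the mean value theorems of Zagrodny and Lebourg (Theorems 3.11 and 3.12);
- a Leibniz rule for nonconvex Lipschitz integrands on separable spaces (Theorem 3.13);
- Fenchel duality for coercive or stable convex problems (Theorem 3.14).

At a minimizer the limiting subgradients add up to zero exactly. At other points their sum dominates the given subgradient. In Hilbert spaces and on Hadamard manifolds this domination is equality, but in general it is not.

The penalization arguments follow the linear theory [7, 12, 27]. Kapovich, Leeb and Millson [17] obtained polygons from fixed points of compositions of nonexpansive maps. Our closing lemma is also related to under-relaxed cycles in Hilbert spaces [4] and to the cyclic approximation of barycenters in [20]. What is new is the sliding of subgradients into such polygons, and the calculus that results.

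Notation and standard facts are collected in Section 2. The results are proved in Section 3, which ends with examples.

## 2. Preliminaries

Throughout, $(X,d)$ is a Hadamard space with more than one point. Thus $X$ is a complete geodesic space and

$$d^2(z,(1-\lambda)x\oplus\lambda y)\le(1-\lambda)d^2(z,x)+\lambda d^2(z,y)-\lambda(1-\lambda)d^2(x,y),\tag{2.1}$$

where $(1-\lambda)x\oplus\lambda y$ is the point of the segment $[x,y]$ at distance $\lambda d(x,y)$ from $x$. The space is *geodesically complete* if every segment extends to a line. Functions take values in $(-\infty,+\infty]$, and lsc means lower semicontinuous.

The quasi-inner product is

$$\langle\overrightarrow{ab},\overrightarrow{xy}\rangle=\tfrac12\big(d^2(a,y)+d^2(b,x)-d^2(a,x)-d^2(b,y)\big).$$

It is symmetric, its modulus is at most $d(a,b)d(x,y)$ [5], and

$$\tfrac12d^2(y,z)-\tfrac12d^2(x,z)=\tfrac12d^2(x,y)-\langle\overrightarrow{xz},\overrightarrow{xy}\rangle.\tag{2.2}$$

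For $p_\lambda=(1-\lambda)q\oplus\lambda x$, inequality (2.1) can be written as

$$\langle\overrightarrow{qp_\lambda},\overrightarrow{qy}\rangle\ge\lambda\langle\overrightarrow{qx},\overrightarrow{qy}\rangle,\qquad\text{with equality for }y=x.\tag{2.3}$$

The first variation formula [8, II.3.6] gives

$$\lim_{\lambda\downarrow0}\lambda^{-1}\langle\overrightarrow{qp_\lambda},\overrightarrow{qy}\rangle=-\frac{d}{d\lambda}\Big|_{0+}\tfrac12d^2(p_\lambda,y)=d(q,x)d(q,y)\cos\angle_q(x,y).\tag{2.4}$$

The last expression is symmetric in $x$ and $y$, and is read as $0$ if one of them is $q$.

We use the following facts; see [3, 8, 26] for (F1)–(F3) and [7] for (F4).

**(F1)** The metric is jointly convex: $d((1-\lambda)x\oplus\lambda y,(1-\lambda)x'\oplus\lambda y')\le(1-\lambda)d(x,x')+\lambda d(y,y')$.

**(F2)** Let $u$ be a bounded measurable map with separable range from a probability space into $X$. Then $\int d^2(u,\cdot)$ has a unique minimizer, the *barycenter* of $u$. The barycenters of $u$ and $u'$ are at distance at most $\int d(u,u')$.

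**(F3)** For $f$ proper, lsc and convex and $t>0$, the function $f+\frac t2d^2(\cdot,z)$ has a unique minimizer, which is a nonexpansive function of $z$. A nonexpansive self-map of a closed ball has a fixed point. In a Hadamard space, for example in $X^m$, a decreasing family of nonempty bounded closed convex sets has a common point.

**(F4)** (Ekeland's principle.) Let $H$ be lsc and bounded below on a complete metric space $(M,\rho)$, let $H(u_0)<\infty$ and $\kappa>0$. There is $u$ that minimizes $H+\kappa\rho(\cdot,u)$ and satisfies $H(u)+\kappa\rho(u,u_0)\le H(u_0)$.

Let $\operatorname{Lip}(X)$ be the space of real Lipschitz functions modulo constants, normed by the Lipschitz constant. Put $\langle\xi,\overrightarrow{xy}\rangle=\xi(y)-\xi(x)$. Limits and closures in $\operatorname{Lip}(X)$ refer to pointwise convergence of these numbers. Norm balls are compact in this topology, by Tychonoff's theorem.

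The dual space $X^*$ of [1] is the subset of $\operatorname{Lip}(X)$ consisting of the functions

$$t\,\overrightarrow{ab}:=\tfrac t2\big(d^2(a,\cdot)-d^2(b,\cdot)\big),\qquad t\in\mathbb R,\ a,b\in X.$$

We have $\|t\overrightarrow{ab}\|=|t|d(a,b)$ and $t\overrightarrow{ab}+t\overrightarrow{bc}=t\overrightarrow{ac}$. Let $K_\beta$ be the closure of $\{\xi\in X^*:\|\xi\|\le\beta\}$, and let $\overline{X^*}=\bigcup_\beta K_\beta$. By rescaling, the limit of a net in $X^*$ whose norms have upper limit at most $\beta$ lies in $K_\beta$. For a Hilbert space, both $X^*$ and $\overline{X^*}$ are the usual dual.

We say that $\xi_1,\dots,\xi_m\in X^*$ form a *closed polygon* if $\xi_i=s\,\overrightarrow{p_ip_{i-1}}$ for some $s>0$ and points $p_0,\dots,p_m$ with $p_m=p_0$. Then every consecutive sum $\xi_i+\dots+\xi_j$ belongs to $X^*$, and $\xi_1+\dots+\xi_m=0$.

## 3. Main results

We begin with the subgradients that will be used.

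**Definition 3.1.** Let $f(x)<\infty$ and $\varepsilon\ge0$. The set $\partial_\varepsilon f(x)$ consists of all $\xi\in X^*$ such that

$$\liminf_{y\to x}\frac{f(y)-f(x)-\langle\xi,\overrightarrow{xy}\rangle}{d(x,y)}\ge-\varepsilon.$$

For $t\ge0$ and $0<\lambda\le1$, put

$$\sigma_\lambda(t,x,q)=\frac t\lambda\,\overrightarrow{pq},\qquad\text{where }p=(1-\lambda)q\oplus\lambda x.$$

For $\varepsilon>0$, the set $R_\varepsilon f(x)$ of *radial $\varepsilon$-subgradients* consists of the elements of $\partial_\varepsilon f(x)$ of the form $\sigma_\lambda(t,x,q)$ with $d(x,q)\le\varepsilon$.

Thus $\sigma_\lambda(t,x,q)$ arises from $t\overrightarrow{xq}$ by sliding the tail towards the tip while keeping the norm. In a Hilbert space this changes nothing, and $R_\varepsilon f(x)$ is the Fréchet $\varepsilon$-subdifferential. In general it gives a different element of $X^*$, but the difference is of second order at $x$.

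**Lemma 3.2.** *Let $\xi=\sigma_\lambda(t,x,q)$ and $f(x)<\infty$.*

(i) *We have $\|\xi\|=t\,d(x,q)$ and, for all $y\in X$,*

$$\|\xi-\sigma_\lambda(t,y,q)\|\le t\,d(x,y),\qquad 0\le\langle t\overrightarrow{xq}-\xi,\overrightarrow{xy}\rangle\le2t\,d^2(x,y).$$

*In particular, $\xi\in\partial_\varepsilon f(x)$ if and only if $t\overrightarrow{xq}\in\partial_\varepsilon f(x)$.*

(ii) *If $\kappa\ge0$ and $x$ is a local minimizer of $f+\frac t2d^2(\cdot,z)+\kappa d(\cdot,x)$, then $\xi\in\partial_{\kappa+td(z,q)}f(x)$.*

(iii) *If $\xi\in\partial_\varepsilon f(x)$ and $f$ is $\ell$-Lipschitz near $x$, then $\|\xi\|\le\ell+\varepsilon$.*

(iv) *If $\xi\in\partial_\varepsilon f(x)$ and $f$ is convex along every geodesic issuing from $x$, then*

$$\langle\xi,\overrightarrow{xy}\rangle\le f(y)-f(x)+\varepsilon d(x,y)\qquad\text{for all }y\in X.$$

*Proof.* (i) The formula for the norm is clear. Let $p'=(1-\lambda)q\oplus\lambda y$ and $\xi'=\sigma_\lambda(t,y,q)$. Then $\xi-\xi'=\frac t\lambda\overrightarrow{pp'}$, whose norm is at most $t\,d(x,y)$ by (F1). By (2.3),

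$$\langle\overrightarrow{pq},\overrightarrow{xy}\rangle=\langle\overrightarrow{qp},\overrightarrow{qx}\rangle-\langle\overrightarrow{qp},\overrightarrow{qy}\rangle\le\lambda\langle\overrightarrow{xq},\overrightarrow{xy}\rangle,$$

which is the lower bound. Exchanging $x$ and $y$ in it gives $\langle t\overrightarrow{yq}-\xi',\overrightarrow{xy}\rangle\le0$. The elements $t\overrightarrow{xq}-\xi$ and $t\overrightarrow{yq}-\xi'$ differ in norm by at most $2t\,d(x,y)$, and the upper bound follows.

(ii) By (2.2), $t\overrightarrow{xz}\in\partial_\kappa f(x)$. Now use $\|t\overrightarrow{xz}-t\overrightarrow{xq}\|=t\,d(z,q)$ and (i).

(iii) We may assume $q\ne x$. Apply the definition to $t\overrightarrow{xq}$, letting $y\to x$ along $[x,q]$.

(iv) Let $y_\tau=(1-\tau)x\oplus\tau y$. By convexity, (i) and (2.3),

$$\begin{aligned}\tau(f(y)-f(x))\ge f(y_\tau)-f(x)&\ge t\langle\overrightarrow{xq},\overrightarrow{xy_\tau}\rangle-\varepsilon\tau d(x,y)-o(\tau)\\&\ge\tau t\langle\overrightarrow{xq},\overrightarrow{xy}\rangle-\varepsilon\tau d(x,y)-o(\tau).\end{aligned}$$

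Divide by $\tau$, let $\tau\downarrow0$, and use the lower bound in (i). □

The next lemma is our substitute for addition. It says that vectors pointing to a barycenter close up after sliding, provided their tips may be moved slightly.

**Lemma 3.3.** *Let $x_1,\dots,x_m\in X$ and $w_1,\dots,w_m\in(0,1]$, and let $z$ minimize $\sum_iw_id^2(x_i,\cdot)$. For each $\lambda\in(0,1)$ there are points $p_0,\dots,p_m=p_0$ such that, for every $t>0$, the elements*

$$w_i\,\sigma_{\lambda w_i}(t,x_i,p_{i-1})=\frac t\lambda\,\overrightarrow{p_ip_{i-1}}\qquad(1\le i\le m)$$

*form a closed polygon. Moreover, all $p_i$ tend to $z$ as $\lambda\downarrow0$.*

*Proof.* Let $r=\max_id(z,x_i)$. By (F1), the maps $T_ip=(1-\lambda w_i)p\oplus\lambda w_ix_i$ are strict contractions of the closed ball of radius $r$ about $z$ into itself. Let $p_0$ be the fixed point of $T_m\cdots T_1$, and put $p_i=T_ip_{i-1}$. This gives the polygon, and $d(p_i,p_0)\le2mr\lambda$. By (2.1),

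$$d^2(p_i,z)\le(1-\lambda w_i)d^2(p_{i-1},z)+\lambda w_id^2(x_i,z)-\lambda w_i(1-\lambda w_i)d^2(x_i,p_{i-1}).$$

Sum over $i$, use $p_m=p_0$, and divide by $\lambda$. We get

$$\sum_iw_id^2(p_{i-1},z)\le\sum_iw_id^2(x_i,z)-\sum_iw_id^2(x_i,p_0)+O(\lambda)\le O(\lambda),$$

where the last step uses the minimality of $z$. □

As in the linear theory [7], we call a point $\bar x$ at which $f_1,\dots,f_m$ are finite a *uniform local minimizer* of their sum if, for some closed ball $B$ centered at $\bar x$,

$$\sum_if_i(\bar x)=\lim_{\delta\downarrow0}\ \inf\Big\{\sum_if_i(x_i):x_i\in B,\ \operatorname{diam}\{x_1,\dots,x_m\}\le\delta\Big\}.\tag{3.1}$$

For lsc functions, every local minimizer is uniform if all but one of them are Lipschitz near it, or if $X$ is locally compact.

**Theorem 3.4.** *(Fuzzy sum rule) Let $f_1,\dots,f_m$ be lsc, and let $\bar x$ be a uniform local minimizer of their sum. For every $\varepsilon>0$ there are points $x_i$ and subgradients $\xi_i\in R_\varepsilon f_i(x_i)$ which form a closed polygon, so that*

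$$\xi_1+\dots+\xi_m=0,$$

*and which satisfy*

$$d(x_i,\bar x)\le\varepsilon,\qquad|f_i(x_i)-f_i(\bar x)|\le\varepsilon,\qquad\|\xi_i\|\operatorname{diam}\{x_1,\dots,x_m\}\le\varepsilon.$$

*Proof.* Put $S=\sum_if_i(\bar x)$. Shrinking $B$ preserves (3.1), so we may assume that each $f_i$ is bounded below on $B$. For $\mathbf x\in B^m$ let

$$V(\mathbf x)=\tfrac12\min_z\sum_id^2(x_i,z),\qquad H_t(\mathbf x)=\sum_if_i(x_i)+tV(\mathbf x).$$

The function $V$ is continuous and $V(\mathbf x)\ge\frac14\operatorname{diam}^2\{x_1,\dots,x_m\}$. Hence (3.1) gives $\inf H_t\to S$ as $t\to\infty$.

Apply (F4) on $B^m$ with the sum metric and $\kappa=\varepsilon/2$, starting from $(\bar x,\dots,\bar x)$. The resulting point $\mathbf x$, which depends on $t$, satisfies

$$H_t(\mathbf x)+\kappa\sum_id(x_i,\bar x)\le S.$$

Therefore $x_i\to\bar x$ as $t\to\infty$. Lower semicontinuity then forces $f_i(x_i)\to f_i(\bar x)$ and $tV(\mathbf x)\to0$.

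Let $z$ be the barycenter of the $x_i$. Varying one coordinate, and using $z$ as a competitor in the definition of $V$, we see that $x_i$ minimizes $f_i+\frac t2d^2(\cdot,z)+\kappa d(\cdot,x_i)$ on $B$.

Fix $t$ so large that the $x_i$ are interior to $B$, the first two required estimates hold, $d(x_i,z)<\varepsilon$ and $3tV(\mathbf x)<\varepsilon$. Apply Lemma 3.3 with all $w_i=1$, and put $\xi_i=\sigma_\lambda(t,x_i,p_{i-1})$. For small $\lambda$, Lemma 3.2(ii) gives $\xi_i\in R_\varepsilon f_i(x_i)$. Finally, as $\lambda\downarrow0$,

$$\|\xi_i\|\operatorname{diam}\{x_1,\dots,x_m\}\to t\,d(x_i,z)\operatorname{diam}\{x_1,\dots,x_m\}\le3tV(\mathbf x)<\varepsilon.\qquad\square$$

We now pass to the limit.

**Definition 3.5.** Let $f(\bar x)<\infty$. Consider nets $\zeta_\alpha\in R_{\varepsilon_\alpha}f(x_\alpha)$ with $\varepsilon_\alpha\to0$, $x_\alpha\to\bar x$ and $f(x_\alpha)\to f(\bar x)$. The *limiting subdifferential* $\partial_Lf(\bar x)\subseteq\overline{X^*}$ is the set of limits of bounded nets of this kind. The *singular subdifferential* $\partial^\infty f(\bar x)$ is the set of limits of bounded nets $c_\alpha\zeta_\alpha$, where $0<c_\alpha\to0$. If $f$ is Lipschitz near $\bar x$, the *Clarke subdifferential* $\partial_Cf(\bar x)$ is the closed convex hull of $\partial_Lf(\bar x)$ in $\operatorname{Lip}(X)$.

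Suppose that $f$ is $\ell$-Lipschitz near $\bar x$. Then

$$\partial_Lf(\bar x)=\bigcap_{\varepsilon>0}S_\varepsilon f(\bar x),\qquad S_\varepsilon f(\bar x):=\operatorname{cl}\bigcup_{d(x,\bar x)\le\varepsilon}R_\varepsilon f(x).\tag{3.2}$$

For small $\varepsilon$ these nested sets are compact, by Lemma 3.2(iii). They are nonempty, by Theorem 3.4 applied to $f$ and $\ell d(\cdot,\bar x)$. Thus $\partial_Lf(\bar x)$ is a nonempty compact subset of $K_\ell$. Formula (3.2) also shows that $\partial_Lf$ has closed graph when $f$ is locally Lipschitz.

If $f$ is convex, Lemma 3.2(iv) shows that every $\xi\in\partial_Lf(\bar x)$ satisfies the subgradient inequality

$$f(y)\ge f(\bar x)+\langle\xi,\overrightarrow{\bar xy}\rangle\qquad(y\in X).\tag{3.3}$$

The following lemma relates these limits to tangent vectors.

**Lemma 3.6.** *Let $X$ be locally compact and geodesically complete. Suppose that $\zeta_\alpha=s_\alpha\overrightarrow{p_\alpha q_\alpha}\to\xi$, where $s_\alpha\ge0$, $p_\alpha\to x$, $q_\alpha\to x$ and $\|\zeta_\alpha\|\to\beta<\infty$. Then $\|\xi\|=\beta$, and there is a point $b\neq x$ such that*

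$$\langle\xi,\overrightarrow{xy}\rangle\ge\beta\,d(x,y)\cos\angle_x(b,y)\qquad(y\in X).$$

*Proof.* Clearly $\|\xi\|\le\beta$, so we may assume $\beta>0$. Extend $[p_\alpha,q_\alpha]$ to a unit speed ray $\gamma_\alpha$ from $p_\alpha$. Closed balls are compact, so a subnet converges to a ray $\gamma$ from $x$. For $\rho>d(p_\alpha,q_\alpha)$, inequality (2.3) gives

$$\langle\zeta_\alpha,\overrightarrow{p_\alpha y}\rangle\ge\|\zeta_\alpha\|\,\rho^{-1}\langle\overrightarrow{p_\alpha\gamma_\alpha(\rho)},\overrightarrow{p_\alpha y}\rangle.$$

Take the limit in $\alpha$, and then let $\rho\downarrow0$ using (2.4). This gives the inequality with $b=\gamma(1)$. The choice $y=b$ gives $\|\xi\|\ge\beta$. □

We write $\xi\preceq_x\xi'$ if $\langle\xi,\overrightarrow{xy}\rangle\le\langle\xi',\overrightarrow{xy}\rangle$ for all $y\in X$.

**Remark 3.7.** In a Hilbert space, pointwise convergence is weak convergence and $\partial_L$ is the subdifferential of Mordukhovich [21]. On a Hadamard manifold, Lemma 3.6 applied to $\xi$ and $-\xi$ shows that each $\xi\in\partial_Lf(x)$ has the form $\langle v,\exp_x^{-1}(\cdot)\rangle$ for a tangent vector $v$. In both cases, the relation $\preceq_x$ between sums of limiting subgradients at $x$ is equality.

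In a linear space, the study of a subgradient $\zeta$ is reduced to the study of a minimum by subtracting $\zeta$. Here we use the following device.

**Lemma 3.8.** *Let $\zeta\in R_\varepsilon f(x)$. There is a locally Lipschitz function $h$ such that $x$ is a local minimizer of $f+h$ and the following holds for all small $\delta>0$. If $d(x_0,x)\le\delta$ and $\zeta_0\in R_\delta h(x_0)$, then*

$$\|\zeta_0\|\le\|\zeta\|+4\varepsilon,\qquad\langle\zeta+\zeta_0,\overrightarrow{x_0y}\rangle\le4\varepsilon\,d(x_0,y)\quad(y\in X).\tag{3.4}$$

*Proof.* Write $\zeta=\sigma_\lambda(t,x,q)$ and put $h=\frac t2d^2(\cdot,q)+2\varepsilon d(\cdot,x)$. Since $t\overrightarrow{xq}\in\partial_\varepsilon f(x)$, identity (2.2) shows that $x$ is a local minimizer of $f+h$. Near $x$ the function $h$ is $(\|\zeta\|+3\varepsilon)$-Lipschitz, so the first estimate follows from Lemma 3.2(iii).

By (2.1), $h-\frac t2d^2(\cdot,x_0)$ is convex along geodesics issuing from $x_0$. It has the same $\delta$-subgradients at $x_0$ as $h$. Lemma 3.2(iv) and (2.2) therefore give

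$$\langle\zeta_0,\overrightarrow{x_0y}\rangle\le-t\langle\overrightarrow{x_0q},\overrightarrow{x_0y}\rangle+(2\varepsilon+\delta)d(x_0,y).$$

Comparing $\zeta$ with $\sigma_\lambda(t,x_0,q)$ by Lemma 3.2(i), we also have

$$\langle\zeta,\overrightarrow{x_0y}\rangle\le t\langle\overrightarrow{x_0q},\overrightarrow{x_0y}\rangle+t\delta\,d(x_0,y).$$

Add these inequalities and take $(1+t)\delta\le\varepsilon$. □

**Theorem 3.9.** *(Sum rule) Let $f_1,\dots,f_m$ be lsc and finite at $\bar x$, and let $f=\sum_if_i$. Assume one of the following:*

(a) *all but one of the $f_i$ are Lipschitz near $\bar x$;*

(b) *$X$ is locally compact and geodesically complete, and elements $\eta_i\in\partial^\infty f_i(\bar x)$ can have sum zero only if they all vanish.*

*Then for every $\xi\in\partial_Lf(\bar x)$ there are $\xi_i\in\partial_Lf_i(\bar x)$ such that*

$$\xi\preceq_{\bar x}\xi_1+\dots+\xi_m\qquad\text{and}\qquad\xi_1+\dots+\xi_m\in\overline{X^*}.$$

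*If $\bar x$ is a local minimizer of $f$, then*

$$0\in\partial_Lf_1(\bar x)+\dots+\partial_Lf_m(\bar x).\tag{3.5}$$

*Proof.* Let $\zeta_\alpha\in R_{\varepsilon_\alpha}f(x_\alpha)$ be a bounded net converging to $\xi$ as in Definition 3.5. For (3.5), take $x_\alpha=\bar x$ and $\zeta_\alpha=0$. Since the $f_i$ are lsc and their sum converges, $f_i(x_\alpha)\to f_i(\bar x)$ for every $i$.

Take $h_\alpha$ and $\delta_\alpha\le\varepsilon_\alpha$ from Lemma 3.8. Under either hypothesis, $x_\alpha$ is eventually a uniform local minimizer of $h_\alpha+f_1+\dots+f_m$. Theorem 3.4, with tolerance $\delta_\alpha$, gives

$$\zeta_{0,\alpha}\in R_{\delta_\alpha}h_\alpha(x_{0,\alpha}),\qquad\zeta_{i,\alpha}\in R_{\delta_\alpha}f_i(x_{i,\alpha}),\qquad\sum_{i=1}^m\zeta_{i,\alpha}=-\zeta_{0,\alpha}.$$

All these points tend to $\bar x$, and $f_i(x_{i,\alpha})\to f_i(\bar x)$. By (3.4), the net $\zeta_{0,\alpha}$ is eventually bounded.

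We claim that $M_\alpha=\max_{i\ge1}\|\zeta_{i,\alpha}\|$ is eventually bounded too. Under (a) this follows from Lemma 3.2(iii). Under (b), suppose that $M_\alpha\to\infty$ along a subnet. Along a further subnet, the elements $\zeta_{i,\alpha}/M_\alpha$ and their norms converge. The limits $\eta_i\in\partial^\infty f_i(\bar x)$ have sum zero, and $\max_i\|\eta_i\|=1$ by Lemma 3.6. This contradicts (b).

Hence, along a subnet, $\zeta_{i,\alpha}\to\xi_i\in\partial_Lf_i(\bar x)$ and $\sum_i\xi_i=-\lim\zeta_{0,\alpha}\in\overline{X^*}$. The second estimate in (3.4) yields $\xi\preceq_{\bar x}\sum_i\xi_i$. If all $\zeta_\alpha$ vanish, the first estimate yields $\sum_i\xi_i=0$. □

**Remark 3.10.** For convex functions, (3.5) is also sufficient for minimality, by (3.3). If in addition $X$ is locally compact and geodesically complete, Lemma 3.6 turns (3.5) into tangent subgradients $v_i$ of $f_i$ with $\sum_i\langle v_i,w\rangle\le0$ for all tangent vectors $w$. For $m=2$ these vectors are opposite, which is the condition of [19].

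We turn to the chain rule. Let $Y$ be another Hadamard space, and let $F:X\to Y$ be Lipschitz near $\bar x$. Following [21], define the *coderivative* $D^*F(\bar x)(\eta)$ as the set of limits of bounded nets $\zeta_\alpha\in R_{\varepsilon_\alpha}(\eta_\alpha\circ F)(x_\alpha)$. Here $\varepsilon_\alpha\to0$, $x_\alpha\to\bar x$, and $\eta_\alpha$ is a bounded net in $Y^*$ converging to $\eta$. For $Y=\mathbb R^n$ we have $\eta_\alpha\to\eta$ in norm, so $D^*F(\bar x)(\eta)=\partial_L(\eta\circ F)(\bar x)$.

**Theorem 3.11.** *(Chain rule) Let $F:X\to Y$ be Lipschitz near $\bar x$, and let $g:Y\to\mathbb R$ be Lipschitz near $\bar y=F(\bar x)$.*

(i) *If $\zeta\in R_\varepsilon(g\circ F)(\bar x)$ and $\delta>0$, there are points $x$ and $y$ within distance $\delta$ of $\bar x$ and $\bar y$, and elements*

$$\eta\in R_\delta g(y),\qquad\zeta'\in R_{\varepsilon+\delta}(\eta\circ F)(x)\qquad\text{with}\qquad\|\zeta-\zeta'\|\le\delta.$$

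(ii) $\displaystyle\partial_L(g\circ F)(\bar x)\subseteq\bigcup_{\eta\in\partial_Lg(\bar y)}D^*F(\bar x)(\eta).$

*Proof.* (i) Write $\zeta=\sigma_\lambda(t,\bar x,q)$ with $d(\bar x,q)\le\varepsilon$, and put $h=\frac t2d^2(\cdot,q)+(\varepsilon+\frac\delta2)d(\cdot,\bar x)$. Choose closed balls $B$ and $B'$ about $\bar x$ and $\bar y$ such that $g$ is $\ell$-Lipschitz on $B'$, $F$ is Lipschitz on $B$, $F(B)\subseteq B'$, and $\bar x$ minimizes $g\circ F+h$ on $B$. On $B\times B'$ we have

$$H_k(x,y):=g(y)+h(x)+\tfrac k2d^2(y,F(x))\ge H_k(\bar x,\bar y)-\frac{\ell^2}{2k}.$$

Apply (F4) with the sum metric and $\kappa=\delta/2$, starting from $(\bar x,\bar y)$. The resulting point $(x,y)$ tends to $(\bar x,\bar y)$ as $k\to\infty$. Take $k$ large.

Varying $y$, we get $\eta:=k\,\overrightarrow{yF(x)}\in R_\delta g(y)$ from Lemma 3.2(ii). Varying $x$, we find that $x$ is a local minimizer of

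$$\tfrac k2d^2(y,F(\cdot))+\tfrac t2d^2(\cdot,q)+(\varepsilon+\delta)d(\cdot,x).$$

The first term equals $\eta\circ F+\frac k2d^2(F(x),F(\cdot))=\eta\circ F+O(d^2(x,\cdot))$. By Lemma 3.2, the element $\zeta'=\sigma_\lambda(t,x,q)$ lies in $R_{\varepsilon+\delta}(\eta\circ F)(x)$, and $\|\zeta-\zeta'\|\le t\,d(x,\bar x)\le\delta$.

(ii) Apply (i), with $\delta=\varepsilon_\alpha$, to each term of a net defining an element of $\partial_L(g\circ F)(\bar x)$. The resulting net $\eta_\alpha$ is eventually bounded by Lemma 3.2(iii). A subnet therefore converges to an element of $\partial_Lg(\bar y)$. □

The mean value theorem meets a further difficulty: elements of $X^*$ need not be affine along a segment. We overcome it by sliding a subgradient to a point of the segment where, in the limit, it becomes affine. Part (i) below extends the theorem of Zagrodny [27], and part (ii) that of Lebourg (see [11]).

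**Theorem 3.12.** *(Mean value theorem) Let $a\ne b$ be points of $X$.*

(i) *Let $f$ be lsc, let $f(a)<\infty$, and let $r\le f(b)-f(a)$ be real. There is $c\in[a,b)$ with the following property. For every $\varepsilon>0$ there are $x$ and $\xi\in R_\varepsilon f(x)$ with $d(x,c)\le\varepsilon$, $|f(x)-f(c)|\le\varepsilon$ and*

$$\langle\xi,\overrightarrow{ab}\rangle\ge r-\varepsilon,\qquad\langle\xi,\overrightarrow{xb}\rangle\ge r\,\frac{d(c,b)}{d(a,b)}-\varepsilon.$$

(ii) *If $f$ is locally Lipschitz, there are $c\in(a,b)$ and $\xi\in\operatorname{conv}\partial_Lf(c)$ such that*

$$f(b)-f(a)=\langle\xi,\overrightarrow{ab}\rangle.$$

*Proof.* Put $\gamma(u)=(1-u)a\oplus ub$ and $\psi(u)=f(\gamma(u))-ru$. We first prove the following claim.

*If $0\le u_0<u_1\le1$, $\psi(u_0)<\infty$, and $u_0$ minimizes $\psi$ on $[u_0,u_1]$, then $c=\gamma(u_0)$ has the property in* (i).

Let $B$ be a closed ball about $c$ on which $f$ is bounded below. On $B\times[u_0,u_1]$ put

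$$H_t(x,u)=f(x)-ru+\tfrac t2d^2(x,\gamma(u)).$$

Since $[u_0,u_1]$ is compact and $f$ is lsc, $\inf H_t\to\psi(u_0)$ as $t\to\infty$. Apply (F4) with the sum metric and $\kappa=\varepsilon/3$, starting from $(c,u_0)$. The resulting point satisfies $(x,u)\to(c,u_0)$ and $f(x)\to f(c)$. Take $t$ large, so that in particular $x$ is interior to $B$ and $u<u_1$.

The function $\varphi(v)=\frac t2d^2(x,\gamma(v))$ is convex on $[0,1]$, and varying $u$ shows that $\varphi'_+(u)\ge r-\kappa$. Choose $v\in(u,u_1)$ at which $\varphi$ is differentiable and such that $t\,d(\gamma(u),\gamma(v))\le\kappa$. Then $\varphi'(v)\ge r-\kappa$.

Put $q=\gamma(v)$ and $\xi_\lambda=\sigma_\lambda(t,x,q)$. By Lemma 3.2(ii), $\xi_\lambda\in R_\varepsilon f(x)$ for all $\lambda$. By the symmetry in (2.4), for every $y$,

$$\lim_{\lambda\downarrow0}\langle\xi_\lambda,\overrightarrow{qy}\rangle=\frac d{d\tau}\Big|_{0+}\tfrac t2d^2\big(x,(1-\tau)q\oplus\tau y\big).$$

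This limit is $(1-v)\varphi'(v)$ for $y=b$, and $-v\varphi'(v)$ for $y=a$. Consequently

$$\langle\xi_\lambda,\overrightarrow{ab}\rangle\to\varphi'(v)\ge r-\kappa,\qquad\langle\xi_\lambda,\overrightarrow{xb}\rangle\to t\,d^2(x,q)+(1-v)\varphi'(v)\ge(1-v)(r-\kappa).$$

As $t\to\infty$ we have $1-v\to d(c,b)/d(a,b)$. Taking $t$ large and then $\lambda$ small proves the claim.

(i) Since $\psi$ is lsc and $\psi(0)\le\psi(1)$, it attains its minimum over $[0,1]$ at some $u_0<1$. Apply the claim.

(ii) Let $r=f(b)-f(a)$. Let $A_+$ be the set of $c\in(a,b)$ for which some $\xi\in\partial_Lf(c)$ has $\langle\xi,\overrightarrow{ab}\rangle\ge r$. Define $A_-$ with the reverse inequality. By the properties listed after (3.2), these sets are relatively closed and cover $(a,b)$.

Since $\psi$ is continuous and $\psi(0)=\psi(1)$, there are $0<u'<u_1<1$ with $\psi(u')\le\psi(u_1)$. The minimum of $\psi$ over $[u',u_1]$ is then attained at some $u_0<u_1$. The claim and compactness give $\gamma(u_0)\in A_+$. Exchanging $a$ and $b$ shows that $A_-\neq\emptyset$.

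By connectedness, $A_+$ and $A_-$ have a common point $c$. A convex combination of the two corresponding subgradients has the required value. □

The sum rule also holds for a continuum of summands. Weak limits make convexification unavoidable in the proof. Even so, the selected subgradients stay in $\overline{X^*}$, because consecutive sides of a polygon add up to an element of $X^*$. In Banach spaces the corresponding result is [11, Theorem 2.7.2]. Integrals with values in $\operatorname{Lip}(X)$ are understood pointwise.

**Theorem 3.13.** *(Leibniz rule) Let $X$ be separable, $B$ a closed ball about $\bar x$, and $(\Omega,\mu)$ a probability space. Let $f_\omega:B\to\mathbb R$ be $\ell(\omega)$-Lipschitz, where $\ell$ and all the functions $\omega\mapsto f_\omega(y)$ are integrable. Put $f=\int f_\omega\,d\mu$. For every $\xi\in\partial_Lf(\bar x)$ there is a pointwise integrable family such that*

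$$\xi_\omega\in\partial_Cf_\omega(\bar x)\cap\overline{X^*}\quad\text{for almost all }\omega,\qquad\xi\preceq_{\bar x}\int\xi_\omega\,d\mu.$$

*If $\bar x$ is a local minimizer of $f$, there is such a selection with $\int\xi_\omega\,d\mu=0$.*

*Proof.* Multiply $\mu$ by the probability density proportional to $1+\ell$, and divide $f_\omega$ by the same density. This reduces the proof to the case of constant $\ell$. By separability, we may also assume that the $\sigma$-algebra is generated by a refining sequence of finite partitions $\mathcal P_k$.

*Step 1.* Let $x$ be interior to $B$, let $\zeta\in R_\varepsilon f(x)$ and $k\in\mathbb N$. We construct a step function $\theta:\Omega\to X^*$ and a function $\rho\ge0$ with $\int\rho\,d\mu\le\varepsilon$, such that:

1. $\int_A\theta\,d\mu\in X^*$ for every cell $A$ of $\mathcal P_1,\dots,\mathcal P_k$;
2. for almost all $\omega$, $\theta_\omega$ is within norm distance $\rho(\omega)$ of an element of $R_\varepsilon f_\omega(u_\omega)$, where $d(u_\omega,x)\le\varepsilon$;
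3. $\zeta_0=-\int\theta\,d\mu$ satisfies (3.4) for some $x_0$ with $d(x_0,x)\le\varepsilon$.

Take $h$ and $\delta\le\varepsilon$ from Lemma 3.8. Let $B'\subseteq B$ be a closed ball about $x$ on which $x$ minimizes $f+h$. Adjoin to $\Omega$ an atom $*$ of mass one, put $f_*=h$, and call the new space $\Omega'$. The measurable maps $u:\Omega'\to B'$, modulo null sets, form a complete metric space under $\int d(u,u')$. On it consider the continuous function

$$H_t(u)=\int_{\Omega'}f_\omega(u_\omega)+\frac t2\min_z\int_{\Omega'}d^2(u_\omega,z).$$

The barycenter $z$ of $u$ lies in $B'$ by (F2). Comparing $f_\omega(u_\omega)$ with $f_\omega(z)$ gives $\inf H_t\ge f(x)+h(x)-O(1/t)$.

Apply (F4) with $\kappa=\delta/2$, starting from the constant map $x$. We obtain a map $u$ whose barycenter satisfies $d(z,x)=O(1/t)$. For almost all $\omega$, the point $u_\omega$ minimizes

$$f_\omega+\tfrac t2d^2(\cdot,z)+\kappa d(\cdot,u_\omega)$$

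on $B'$. Otherwise, replacing $u$ on a set of positive measure by one point of a countable dense set would contradict (F4). Comparison with $z$ now gives $d(u_\omega,z)=O(1/t)$, uniformly in $\omega$.

Fix $t$ large. Then almost all $u_\omega$ are interior to $B'$ and within $\delta$ of $x$. By Lemma 3.2(ii), there is an open neighborhood $U$ of $z$ such that, for almost all $\omega$,

$$\sigma_\lambda(t,u_\omega,q)\in R_\delta f_\omega(u_\omega)\qquad(q\in U,\ 0<\lambda\le1).$$

Approximate $u$ by a map $u'$ with $u'_*=u_*$ which is constant on the cells of some $\mathcal P_n$, $n\ge k$. Choose it so that $\rho:=t\,d(u,u')$ has integral at most $\varepsilon$ and the barycenter of $u'$ lies in $U$. List the non-null cells of $\mathcal P_n$ as $A_1,\dots,A_N$, in such a way that each cell of $\mathcal P_1,\dots,\mathcal P_k$ is, up to a null set, a union of consecutive ones.

Apply Lemma 3.3 to the values $x_j$ of $u'$ on $A_j$ with weights $w_j=\mu(A_j)$, followed by $u_*$ with weight one. For small $\lambda$ all vertices lie in $U$. Put $\theta=\sigma_{\lambda w_j}(t,x_j,p_{j-1})$ on $A_j$. The integrals $\int_{A_j}\theta\,d\mu$, followed by $\sigma_\lambda(t,u_*,p_N)\in R_\delta h(u_*)$, form a closed polygon. This gives properties 1 and 3. Property 2 follows from Lemma 3.2(i).

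*Step 2.* Bounded subsets of $\operatorname{Lip}(X)$ are metrizable, because $X$ is separable. By (3.2), $\xi$ is therefore the limit of a sequence $\zeta_k\in R_{\varepsilon_k}f(x_k)$ with $d(x_k,\bar x)\le\varepsilon_k=2^{-k}$. At a local minimizer take $x_k=\bar x$ and $\zeta_k=0$. For large $k$, Step 1 gives $\theta^k$ and $\rho_k$. Then $\rho_k\to0$ almost everywhere, and the norms $\|\theta^k_\omega\|$ are dominated by the integrable function $\ell+1+\sum_j\rho_j$.

Pass to a subsequence along which $\langle\theta^k,\overrightarrow{\bar xy}\rangle$ converges weakly in $L^1$ for every $y$ in a countable dense set. By Mazur's lemma and a diagonal argument, suitable convex combinations of the tails of this subsequence converge in $\operatorname{Lip}(X)$, for almost all $\omega$, to some $\xi_\omega$.

By property 2, $\xi_\omega$ lies in the closed convex hull of $S_\varepsilon f_\omega(\bar x)$ for every small $\varepsilon$. For nested compact sets, the intersection of the closed convex hulls is the closed convex hull of the intersection, by the separation theorem. Hence $\xi_\omega\in\partial_Cf_\omega(\bar x)$.

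The mean of $\xi_\omega$ over a non-null cell is the limit of the corresponding means of $\theta^k$. By properties 1 and 2, these eventually lie in $X^*$ and have norms at most $\ell+o(1)$. So the mean of $\xi_\omega$ lies in $K_\ell$. The martingale convergence theorem then gives $\xi_\omega\in K_\ell$ almost everywhere.

Finally, $\int\xi_\omega\,d\mu=\lim\int\theta^k\,d\mu$. Both conclusions now follow from (3.4), as in the proof of Theorem 3.9. □

For convex functions, closed polygons also give a global duality. Fix $o\in X$ and, as in [1], put $f^*(\xi)=\sup_y\{\langle\xi,\overrightarrow{oy}\rangle-f(y)\}$. Given $f_1,\dots,f_m$, set

$$P=\inf_X\sum_if_i,\qquad D(\xi_1,\dots,\xi_m)=-\sum_if_i^*(\xi_i).$$

If $\sum_i\xi_i=0$, then $D$ does not depend on $o$, and $D\le P$. For $\mathbf x\in X^m$ write $x_0=x_m$, $d_i=d(x_i,x_{i-1})$ and

$$G_t(\mathbf x)=\sum_if_i(x_i)+\frac t2\sum_id_i^2.$$

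**Theorem 3.14.** *(Fenchel duality) Let $f_1,\dots,f_m$ be proper, lsc and convex.*

(i) *Suppose that $G_{t_0}$ has bounded sublevel sets for some $t_0>0$. Then*

$$P=\sup\{D(\xi_1,\dots,\xi_m):\xi_1,\dots,\xi_m\in X^*\text{ form a closed polygon}\},$$

*the value $+\infty$ being allowed.*

(ii) *Suppose that $P$ is finite. There are $\xi_i\in\overline{X^*}$ with $\sum_i\xi_i=0$ and $D(\xi_1,\dots,\xi_m)=P$ if and only if, for some $\ell\ge0$,*

$$\sum_if_i(x_i)\ge P-\ell\sum_id_i\qquad(\mathbf x\in X^m).\tag{3.6}$$

The hypothesis of (i) holds if all $f_i$ are bounded below and one of them has bounded sublevel sets. Condition (3.6) is the analogue of stability in the linear theory [25]. It holds if all but one of the $f_i$ are Lipschitz.

*Proof.* Let $t>0$, and let $B_R$ be a closed ball of radius $R$ about $o$ that meets the domain of $f_m$. Let $J_i(z)$ be the minimizer of $f_i+\frac t2d^2(\cdot,z)$, taken over $X$ for $i<m$ and over $B_R$ for $i=m$. By (F3), $J_m\cdots J_1$ has a fixed point in $B_R$. So there is $\mathbf x$ with $x_i=J_i(x_{i-1})$ for all $i$. The elements $\xi_i=t\,\overrightarrow{x_ix_{i-1}}$ form a closed polygon.

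By Lemma 3.2(ii) and (iv), $f_i(y)\ge f_i(x_i)+\langle\xi_i,\overrightarrow{x_iy}\rangle$ for all $y$, with the restriction $y\in B_R$ when $i=m$. Telescoping gives $\sum_i\langle\xi_i,\overrightarrow{x_io}\rangle=\frac t2\sum_id_i^2$. Hence

$$\sum_i\big(f_i(y_i)-\langle\xi_i,\overrightarrow{oy_i}\rangle\big)\ge G_t(\mathbf x)\qquad\text{whenever }y_m\in B_R.\tag{3.7}$$

If $d(x_m,o)<R$, then Lemma 3.2 applies to $f_m$ itself, and the restriction on $y_m$ disappears.

(i) Fix $t>t_0$ and points $y_i$ with $f_i(y_i)<\infty$. For large $R$, (3.7) gives

$$G_{t_0}(\mathbf x)\le\sum_if_i(y_i)+\sum_i\Big(t\,d(o,y_i)\,d_i-\frac{t-t_0}2d_i^2\Big).$$

The right side is bounded above independently of $R$. Thus $\mathbf x$ stays bounded, and $d(x_m,o)<R$ for large $R$. For such $R$ we get $D(\xi_1,\dots,\xi_m)\ge\inf G_t$.

It remains to show that $\sup_t\inf G_t\ge P$. Let $r>\sup_t\inf G_t$ be real. The sets $\{G_t\le r\}$, $t\ge t_0$, are nonempty, bounded, closed, convex and decreasing. By (F3) they have a common point, and all its coordinates must be equal. Hence $P\le r$.

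(ii) If such $\xi_i$ exist, then $\sum_if_i(x_i)\ge P+\sum_i\langle\xi_i,\overrightarrow{x_1x_i}\rangle$. This gives (3.6) with $\ell=\sum_i\|\xi_i\|$.

Conversely, assume (3.6). Given $t$, choose $y$ with $\sum_if_i(y)\le P+1/t$, and then $R\ge t$ with $y\in B_R$. By (3.6), and by (3.7) with all $y_i=y$,

$$P-\ell\sum_id_i+\frac t2\sum_id_i^2\le G_t(\mathbf x)\le P+\frac1t.$$

It follows that the norms $\|\xi_i\|=td_i$ are bounded independently of $t$, and that $G_t(\mathbf x)\ge P-m\ell^2/(2t)$. Take a cluster point of $(\xi_1,\dots,\xi_m)$ as $t\to\infty$. Its entries lie in $\overline{X^*}$ and have sum zero, and (3.7) shows that its dual value is at least $P$. □

We end with two examples on the tripod $T$, which consists of three half-lines glued at a point $o$. Denote by $(\alpha_1,\alpha_2,\alpha_3)$ the function that vanishes at $o$ and has slope $\alpha_j$ on the $j$-th leg.

If $a$ and $b$ lie on legs 1 and 2 at distances $\alpha$ and $\beta$ from $o$, then $\overrightarrow{ab}=(-\alpha-\beta,\alpha+\beta,\alpha-\beta)$. If both lie on leg 1, then $\overrightarrow{ab}=(\beta-\alpha)(1,-1,-1)$. Hence $T^*=\overline{T^*}$ is the set of triples whose largest and smallest entries add up to zero. It is not closed under addition.

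**a.** *The relation $\preceq$ in Theorem 3.9 cannot be replaced by equality.* The functions $f=(1,-1,1)$ and $g=(1,1,-1)$ are convex, and $\xi=(1,-1,-1)$ belongs to $\partial_L(f+g)(o)$. Suppose that $\xi=\xi'+\xi''$ with $\xi'\in\partial_Lf(o)$ and $\xi''\in\partial_Lg(o)$. By (3.3), $\xi'\le f$ and $\xi''\le g$ entrywise. So both triples have largest entry $1$, and $\xi'_2=\xi''_3=-1$. Then $\xi'_3=\xi''_2=0$, which forces $\xi'_1=\xi''_1=1$. This contradicts $\xi_1=1$.

**b.** *Tangent vectors and Busemann functions do not suffice in Theorem 3.14.* Let $f_1=(-1,1,1)$, $f_2=(1,-1,1)$ and $f_3=(1,1,-1)$, so that $P=0$. The dual value $0$ is attained by the closed triangle

$$(-1,0,1),\qquad(1,-1,0),\qquad(0,1,-1).$$

On $T$, every real multiple of a Busemann function, or of a pairing $y\mapsto d(x,y)\cos\angle_x(b,y)$ with a tangent direction, is up to a constant a triple with entries of equal modulus. If such a triple $\xi$ satisfies $f_i^*(\xi)<\infty$, then $\xi\le f_i$, so its entries are $\pm1$. Three such triples cannot have sum zero. With these dual variables the dual value is therefore $-\infty$.

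Two questions are left open. We have worked with $\varepsilon$-subgradients, and we do not know whether, on locally compact spaces, Theorem 3.4 holds with the proximal subgradients of [23] if their sum is only required to be small in norm. We also do not know exactly which Hadamard spaces allow equality in Theorem 3.9.

## References

[1] B. Ahmadi Kakavandi and M. Amini, Duality and subdifferential for convex functions on complete CAT(0) metric spaces, *Nonlinear Anal.* **73** (2010), 3450–3455.

[2] D. Azagra and J. Ferrera, Proximal calculus on Riemannian manifolds, with applications to fixed point theory, arXiv:math/0403465.

[3] M. Bačák, Convex Analysis and Optimization in Hadamard Spaces, De Gruyter, Berlin, 2014.

[4] J.-B. Baillon, P. L. Combettes and R. Cominetti, Asymptotic behavior of compositions of under-relaxed nonexpansive operators, *J. Dyn. Games* **1** (2014), 331–346.

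[5] I. D. Berg and I. G. Nikolaev, Quasilinearization and curvature of Aleksandrov spaces, *Geom. Dedicata* **133** (2008), 195–218.

[6] R. Bergmann, R. Herzog, M. Silva Louzeiro, D. Tenbrinck and J. Vidal-Núñez, Fenchel duality theory and a primal-dual algorithm on Riemannian manifolds, *Found. Comput. Math.* **21** (2021), 1465–1504.

[7] J. M. Borwein and Q. J. Zhu, Techniques of Variational Analysis, Springer, New York, 2005.

[8] M. R. Bridson and A. Haefliger, Metric Spaces of Non-Positive Curvature, Springer, Berlin, 1999.

[9] P. Chaipunya, F. Kohsaka and P. Kumam, Monotone vector fields and generation of nonexpansive semigroups in complete CAT(0) spaces, arXiv:1906.05984.

[10] P. Chaipunya and P. Kumam, On the proximal point method in Hadamard spaces, *Optimization* **66** (2017), 1647–1665.

[11] F. H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[12] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R. Wolenski, Nonsmooth Analysis and Control Theory, Springer, New York, 1998.

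[13] N. Gigli and F. Nobili, A differential perspective on gradient flows on CAT($\kappa$)-spaces and applications, arXiv:2012.12952.

[14] A. W. Gutiérrez and O. Nevanlinna, Primal-dual optimization on metric spaces via metric functionals, arXiv:2612.46408.

[15] H. Hirai, Convex analysis on Hadamard spaces and scaling problems, *Found. Comput. Math.* **24** (2024), 1979–2016.

[16] A. D. Ioffe, Variational Analysis of Regular Mappings, Springer, Cham, 2017.

[17] M. Kapovich, B. Leeb and J. J. Millson, Polygons in buildings and their refined side lengths, *Geom. Funct. Anal.* **19** (2009), 1081–1100.

[18] Yu. S. Ledyaev and Q. J. Zhu, Nonsmooth analysis on smooth manifolds, *Trans. Amer. Math. Soc.* **359** (2007), 3687–3732.

[19] A. S. Lewis, G. López-Acedo and A. Nicolae, Basic convex analysis in metric spaces with bounded curvature, *SIAM J. Optim.* **34** (2024); arXiv:2302.03588.

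[20] Y. Lim and M. Pálfia, Weighted deterministic walks for the least squares mean on Hadamard spaces, *Bull. Lond. Math. Soc.* **46** (2014), 561–570.

[21] B. S. Mordukhovich, Variational Analysis and Generalized Differentiation I, Springer, Berlin, 2006.

[22] M. Movahedi, D. Behmardi and S. Hosseini, On the density theorem for the subdifferential of convex functions on Hadamard spaces, *Pacific J. Math.* **276** (2015), 437–447.

[23] M. Movahedi, D. Behmardi and M. Soleimani-damaneh, On subdifferential in Hadamard spaces, *Bull. Iranian Math. Soc.* **42** (2016), 707–717.

[24] N. Pischke, Strong laws, random monotone vector fields and gradient flows on metric spaces of nonpositive curvature, arXiv:2609.16439.

[25] R. T. Rockafellar, Conjugate Duality and Optimization, SIAM, Philadelphia, 1974.

[26] K.-T. Sturm, Probability measures on metric spaces of nonpositive curvature, *Contemp. Math.* **338** (2003), 357–390.

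[27] D. Zagrodny, Approximate mean value theorem for upper subderivatives, *Nonlinear Anal.* **12** (1988), 1413–1428.
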